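\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools,paralist}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}[Rem]{Definition}
\newtheorem{Not}[Rem]{Notation}
\newtheorem{Exa}[Rem]{Example}
\theoremstyle{plain}
\newtheorem{Thm}[Rem]{Theorem}
\newtheorem{Lem}[Rem]{Lemma}
\newtheorem{Kor}[Rem]{Corollary}
\newtheorem{Prp}[Rem]{Proposition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\pts}{pts}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An axiomatic characterisation of the self-justifying Elo rating system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langholf's self-justifying Elo rating is the fixed point of an Elo update applied to all results at once. We derive this form from qualitative axioms. Consider a continuous, anonymous rating system for arbitrary finite sets of players which ignores empty periods and unconnected players. Suppose that an extra point, in any period, raises the winner and lowers the loser. Suppose also that the ratings alone determine which results can be added to the current period without effect, and that these include every match ending in the expected score, a continuous and strictly monotone function of the two ratings. Then the order of the results is irrelevant, the ratings sum to zero on an essentially unique scale, and on that scale they are the unique fixed point of an Elo update with a symmetric, rating-dependent $K$-factor. Adding the logistic curve, zero sum on the given scale, and equal ratings for equal round-robin scores singles out Langholf's system.
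\end{abstract}

\section{Introduction}

The Elo system \cite{Elo} turns ratings into expected scores and corrects the ratings, period by period, when the actual scores differ. It has an unpleasant defect: a player can end up with a lower rating for having won an earlier game. Langholf \cite{Lan} removes the defect by evaluating all expectations at the final ratings. If player $i$ has gained a total of $p_{ij}$ points against player $j$, his \emph{self-justifying} rating $x=elo_k(p)$ is the solution of
\begin{equation}\label{sj}
x_i=k\sum_j\left(p_{ij}-\frac{p_{ij}+p_{ji}}{1+\exp(x_j-x_i)}\right).
\end{equation}
This is the estimator of Zermelo, Bradley and Terry \cite{Zer,BT} with a quadratic penalty. It is monotone and does not depend on the order of the games. In exchange, every pairing has to be remembered, and one game can move the ratings of everybody.

Langholf argues that (\ref{sj}) is a more natural way of rating than the classical one. We ask whether there is any other way. Our axioms (definition \ref{axioms}) require impartiality, continuity and monotonicity, together with two conditions of coherence: a match with the expected score can be added to the current period without effect, and the ratings alone decide which results have no effect. The axioms allow an arbitrary dependence on the ordered history. They contain no update formula, no probabilistic model and no arithmetic on ratings.

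We will see (theorem \ref{main}) that every such system is given by
\begin{equation}\label{rep}
\psi(x_i)=\sum_{j}K(x_i,x_j)\bigl(p_{ij}-(p_{ij}+p_{ji})\,\pi(x_i,x_j)\bigr),
\end{equation}
where $p$ is the sum of all results, $\pi$ is the expected score, $\psi$ is increasing, and $K$ is positive and symmetric. The following list spells out what this means for systems satisfying the axioms.
\begin{enumerate}[(1)]
\item The order of the results and their division into periods cannot matter. Old games must be re-evaluated at the present ratings.
\item There is a conservation law. On the scale $\psi$, unique up to a factor, every game is a transfer between its two players.
\item Suppose that the ratings sum to zero and are unbounded in both directions, and that expectations depend on rating differences. Then the possible $K$-factors are exactly those for which the reward for a win weakly decreases with the winner's rating and weakly increases with the loser's (theorem \ref{class}).
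\item With logistic expectations, zero sum, and equal ratings for equal scores in a round robin, the system is (\ref{sj}). Only the constant $k$ remains to be chosen (corollary \ref{char}).
\item A continuous summary of the past of $n$ players that determines all future ratings needs at least $n(n-1)/2$ real numbers (corollary \ref{memory}). A fixed number of parameters per player is not enough.
\end{enumerate}

We allow real-valued results, as in \cite{Lan}, and the proof makes essential use of a variable number of players. Ratings that decay with the mere passage of time are excluded by the axioms. The classical Elo satisfies coherence only in a weaker form (remark \ref{interp}); updates of its type are treated separately in example \ref{local}.

The closest earlier result that we know is due to Chebotarev and Shamis \cite{CS}. They show that a scoring method is `self-consistent' if and only if it has a monotone implicit form. There the dependence of a rating on the player's own results and the opponents' ratings is the axiom, and the equations need be neither additive nor conservative. Slutzki and Volij \cite{SV} characterise the fair-bets method. Gonz\'alez-D\'iaz, Hendrickx and Lohmann \cite{GHL} compare the properties of the standard methods, and \cite{HTF} surveys derivations of the logistic model. Bodwin and Zhang \cite{BZ} describe incremental zero-sum systems by a curve $\pi$ and a symmetric function $K$. Monotonicity of penalised likelihood estimators is proved in \cite{Lan} and \cite{FFHV}; our theorem goes in the opposite direction. The idea that consistency under addition of data makes level sets linear is familiar from Young's characterisation of scoring rules \cite{You}.

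\section{Preliminaries}

\begin{Not}[Results, histories]
For a finite non-empty set $N$ of players, $\PP(N)$ is the set of non-negative $N\times N$ matrices with zero diagonal (the `results'). A \emph{history} is a list $(p^1,\dots,p^m)$ of results with $m\geq1$, one for each period. We usually write it as $(h,p)$, where $p$ is the last period and $h$ is the possibly empty \emph{past}. The sum of the periods of $h$ is $\bar h$. A \emph{rating system} $R$ assigns a vector in $\RR^N$ to every history, for every $N$.

Histories on disjoint sets of players have a direct sum $\oplus$, after padding the shorter one with empty periods at the front. We write $\one_i$ for the $i$-th unit vector and $\norm{.}$ for the $\ell_1$-norm.
\end{Not}

\begin{Def}[Axioms]\label{axioms}
Let $R$ be a rating system, and let $I\subseteq\RR$ be the set of all rating values that it produces.
\begin{description}
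\item[(A1) Impartiality.] $R$ commutes with renaming the players. Inserting or deleting an empty period has no effect. If the players split into two groups with no results between them, each group is rated as if it were alone.
\item[(A2) Continuity.] For fixed $N$ and $m$, the map $R$ is continuous.
\item[(A3) Monotonicity.] Increasing one entry $p^l_{ij}$ of a history strictly increases the rating of $i$ and strictly decreases the rating of $j$.
\item[(A4) Expectations.] There is a continuous function $\pi:I\times I\to(0,1)$, strictly increasing in its first argument, with $\pi(s,t)+\pi(t,s)=1$, and with the following property. If $x=R(h,p)$, then $R(h,p+q)=x$ for every \emph{expected match} $q$ at $x$. By this we mean a result with $q_{ij}=c\,\pi(x_i,x_j)$ and $q_{ji}=c\,\pi(x_j,x_i)$ for one pair $i\ne j$ and some length $c\geq0$, all other entries being zero.
\item[(A5) Sufficiency.] If $R(h,p)=R(h',p')=x$ and $R(h,p+q)=x$ for a result $q$, then also $R(h',p'+q)=x$.
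\end{description}
By (A1), all players without results have the same rating. We normalise it to be $0$.
\end{Def}

\begin{Rem}[Interpretation]\label{interp}
The axioms survive any continuous, strictly increasing change of the rating scale. (A4) and (A5) are the two coherence conditions of the introduction. The classical Elo satisfies them when the added results form a period of their own, that is, for $p=p'=0$. It also satisfies (A1) and (A2). For a system that depends only on the sum of all results, these special cases are equivalent to (A4) and (A5).
\end{Rem}

Until the end of section \ref{SctOrder}, $R$ is a rating system satisfying (A1)--(A5).

\begin{Rem}[Range, dials]\label{dial}
Scaling a history down to zero shows that $I$ is an interval containing $0$. It is open, since every player can win or lose a point against a newcomer. The same holds for the set $I_1\subseteq I$ of values produced by histories with one period. Call a vector \emph{attained} if it is the rating of some history. By taking direct sums, every finite family of values in $I$ extends to an attained vector. For values in $I_1$, one period suffices.

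Let $s\in I$. Take a history in which player $i$ is rated $s$, add a newcomer, and add an expected match of positive length between the two. By (A2) and (A3), varying one entry of this match moves the rating of $i$ homeomorphically through a neighbourhood of $s$. We parametrise these histories by that rating and call the family a \emph{dial} for $s$. For $s\in I_1$, there is a dial with one period.
\end{Rem}

\begin{Not}[Residuals]
Let $\cA(N)$ be the space of antisymmetric $N\times N$ matrices. Its element $e_{ij}$ has entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. For $x\in I^N$, define $\res_x:\PP(N)\to\cA(N)$ and a right inverse $\pts_x$ by
\[
\res_x(p)_{ij}:=p_{ij}-(p_{ij}+p_{ji})\,\pi(x_i,x_j),\qquad
\pts_x(r)_{ij}:=\frac{\max(r_{ij},0)}{\pi(x_j,x_i)}.
\]
For a past $h$, put
\[
\Gamma_h(x):=\{r\in\cA(N)\mid R(h,\pts_x(r))=x\}.
\]
For the empty past we write $\Gamma(x)$. By (A2), the relation $r\in\Gamma_h(x)$ is preserved under limits of $(h,x,r)$, as long as the limit of $x$ lies in $I^N$.
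\end{Not}

\begin{Lem}[Only residuals matter]\label{resid}
$R(h,p)=x$ if and only if $\res_x(p)\in\Gamma_h(x)$.
\end{Lem}

\begin{proof}
The result $p$ is the sum of $\pts_x(\res_x(p))$ and expected matches at $x$. So `if' follows from (A4), and for `only if' we must show that expected matches can be removed.

Let $R(h,p)=x$ and fix a pair $i\neq j$. Remove the longest expected match on this pair whose removal leaves a history with rating $x$; it exists by (A2). Suppose that both remaining entries are positive, with minimum $c$. For $\rho\in[0,1]$, remove a further $c\rho$ from the entry $(i,j)$ and $c(1-\rho)$ from the entry $(j,i)$, and let $y(\rho)$ be the new rating. By the intermediate value theorem, $\rho=\pi(y_i(\rho),y_j(\rho))$ for some $\rho$. Then (A4) gives $y(\rho)=x$, so we have removed a longer expected match at $x$. Hence one of the remaining entries is zero. Treating all pairs in turn leaves $\pts_x(\res_x(p))$.
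\end{proof}

\section{Construction}

\begin{Thm}[Representation]\label{main}
Let $R$ satisfy (A1)--(A5). Then there are a continuous, strictly increasing function $\psi:I\to\RR$ with $\psi(0)=0$ and a continuous, symmetric function $K:I\times I\to\RR_{>0}$ such that, for every history, $R(p^1,\dots,p^m)$ is the unique solution $x\in I^N$ of (\ref{rep}) with $p=p^1+\dots+p^m$. In particular, $\sum_i\psi(x_i)=0$. The pair $(\psi,K)$ is unique up to a common positive factor.
\end{Thm}

In this section we construct $K$ and $\psi$ and treat one period. Section \ref{SctOrder} completes the proof.

\begin{Lem}[Neutral residuals]\label{group}
For every finite set $S$ and every $x\in I^S$, there is a subgroup $H(x)\subseteq\cA(S)$ such that the following hold.
\begin{enumerate}[(i)]
\item Every non-empty $\Gamma_h(x)$ is a coset of $H(x)$.
\item $H$ commutes with renaming, and $H(x|_{S'})=H(x)\cap\cA(S')$ for $S'\subseteq S$.
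\item If $x^\nu\to x$ in $I^S$ and $d^\nu\to d$ with $d^\nu\in H(x^\nu)$, then $d\in H(x)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $x$ be attained and $r,r'\in\Gamma_h(x)$. By lemma \ref{resid}, adding $\pts_x(r'-r)$ to the last period of $(h,\pts_x(r))$ has no effect. So by (A5), translation by $r'-r$ maps every $\Gamma_{h'}(x)$ into itself. Thus all non-empty sets $\Gamma_h(x)$ are cosets of one subgroup $H(x)$.

Let $x$ and $x'$ be attained on disjoint sets $N$ and $N'$. By (A1), we have $H(x)=H(x\oplus x')\cap\cA(N)$, and likewise for $x'$. Moreover, $H(x\oplus x')$ is invariant under all permutations preserving $x\oplus x'$. If $S\subseteq N$ and $S'\subseteq N'$ carry the same ratings, exchanging them therefore identifies $H(x)\cap\cA(S)$ with $H(x')\cap\cA(S')$. So $H$ can be defined for any family of values by means of any attained extension, and (i) and (ii) hold.

For (iii), take a direct sum of dials, set to the values $x^\nu_i$. Adding $\pts_{x^\nu}(d^\nu)$ to its last period has no effect. By (A2), this remains true in the limit.
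\end{proof}

Let $V(x)$ be the largest linear subspace contained in $H(x)$. It inherits property (ii). A \emph{leaf} of a matrix $d\in\cA(S)$ is a player $i$ with exactly one non-zero entry $d_{ij}$.

\begin{Lem}[No leaves]\label{leaf}
No element of $V(x)$ has a leaf.
\end{Lem}

\begin{proof}
Let $i$ be a leaf of $d\in V(x)$, with $d_{ij}\neq0$, $x_i=s$ and $x_j=t$. Add a player $i'$ rated $s$, and subtract from $d$ its image under the exchange of $i$ and $i'$. This shows that all multiples of $e_{ij}-e_{i'j}$ lie in $H$ whenever $i,i',j$ are rated $s,s,t$.

Take dials for $s$ and $t$, with distinguished players $i$ and $j$ and parameters $(s',t')$ in a small closed square around $(s,t)$. Join them by giving $i$ a total of $\varepsilon>0$ points against $j$ in the last period. For small $\varepsilon$, the map from $(s',t')$ to the ratings of $i$ and $j$ is uniformly close to the identity. By Brouwer's theorem, it takes the value $(s,t)$ at some $(s',t')$. By (A3), $s'<s$.

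Now add a separate history containing a player $i'$ rated $s$. By the first paragraph and lemma \ref{resid}, we can credit the $\varepsilon$ points to $i'$ instead of $i$ without changing any rating. This disconnects the first dial, so (A1) gives $s'=s$, a contradiction.
\end{proof}

The next lemma is our main use of monotonicity. Very long expected matches force a set of players to move up or down together. A result inside this set moves two of its members in opposite directions, and so it cannot move the set at all. The \emph{star} of $C\subseteq N$ with centre $l\in C$ is the set of pairs $\{v,l\}$ with $v\in C\setminus\{l\}$.

\begin{Lem}[Clamping]\label{clamp}
Let $x=R(h,p)$ and $i,j,l\in C\subseteq N$ with $i\neq j$. Let $(h_\tau,p_\tau)$, $0\leq\tau\leq1$, be histories starting at $(h,p)$ in which only the $(i,j)$-entry of one period varies, linearly in $\tau$. Let $\delta>0$ be such that the closed $\delta$-ball around $x$ lies in $I^N$. Then there are $\tau\in[0,1]$, a vector $x'$ with $x'|_C=x|_C$, and $w\in\cA(N)$ supported on the star of $C$ with centre $l$, such that
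\[
\res_{x'}(p_\tau)+w\in\Gamma_{h_\tau}(x')\qquad\text{and}\qquad\norm{w}+\norm{x'-x}\leq\delta.
\]
If the inequality is strict, then $\tau=1$.
\end{Lem}

\begin{proof}
Let $q$ consist of one expected match of length $1$ at $x$ on each pair of the star. For $M>0$, put $x^\tau:=R(h_\tau,p_\tau+Mq)$ and $w^\tau:=M\res_{x^\tau}(q)$. Then $\res_{x^\tau}(p_\tau)+w^\tau\in\Gamma_{h_\tau}(x^\tau)$, and
\begin{equation}\label{stiff}
w^\tau_{vl}=M\bigl(\pi(x_v,x_l)-\pi(x^\tau_v,x^\tau_l)\bigr)\qquad\text{for }v\in C.
\end{equation}
By (A4), $x^0=x$ and $w^0=0$. Stop at the first $\tau$ with $\norm{w^\tau}+\norm{x^\tau-x}=\delta$, or at $\tau=1$ if there is none. Let $(\tau,x',w)$ be a limit point of the stopped triples as $M\to\infty$. All assertions except $x'|_C=x|_C$ pass to the limit.

By (\ref{stiff}), $\pi(x'_v,x'_l)=\pi(x_v,x_l)$ for all $v\in C$. As $\pi$ is strictly increasing in its first and strictly decreasing in its second argument, the numbers $x'_v-x_v$ with $v\in C$ are all positive, all negative or all zero. But (A3) gives $(x'_i-x_i)(x'_j-x_j)\leq0$. Hence they are zero.
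\end{proof}

\begin{Prp}[The $K$-factor]\label{kfac}
There is a continuous, symmetric function $K:I\times I\to\RR_{>0}$ such that, for all $x\in I^S$, the space $V(x)$ is the kernel of
\[
D_x:\cA(S)\to\RR^S,\qquad (D_xd)_i:=\sum_jK(x_i,x_j)\,d_{ij}.
\]
\end{Prp}

\begin{proof}
Step 1: For three players $i,j,l$ with arbitrary ratings, $V$ is a line, and its generator is non-zero on all three pairs.

Extend the three ratings to an attained vector $x$ on $N$. Apply lemma \ref{clamp} with $C=N$ and centre $l$, increasing the $(i,j)$-entry of the last period by $\delta$. Then $x'=x$, and
\[
d^\delta:=\tau\delta\,\pi(x_j,x_i)\,e_{ij}+w\in H(x).
\]
This element is non-zero, since $\tau=1$ or $\norm{w}=\delta$, and it tends to $0$ with $\delta$. Let $d$ be a limit point of $d^\delta/\norm{d^\delta}$. Every real multiple of $d$ is a limit of integer multiples of the $d^\delta$, so $d\in V(x)$. It is supported on the star and the pair $\{i,j\}$. Having no leaf, it has the triangle $i,j,l$ as its exact support. Two independent elements of $V(x)$ on this triangle would have a linear combination with a leaf.

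Step 2: Add to $S$ a player $o$ rated $0$. By lemma \ref{leaf}, the $e_{io}$ with $i\in S$ are linearly independent modulo $V$. By step 1 and $e_{ji}=-e_{ij}$, there is a nowhere vanishing function $L$ on $I\times I$ with
\[
e_{ij}\equiv L(x_i,x_j)\,e_{io}-L(x_j,x_i)\,e_{jo}\pmod V.
\]
Lemma \ref{group} (iii) and the uniqueness in step 1 show that the line of a triangle depends continuously on the ratings. So $L$ is continuous. By the independence of the $e_{io}$, a matrix $d\in\cA(S)$ lies in $V(x)$ if and only if $\sum_jL(x_i,x_j)d_{ij}=0$ for all $i\in S$.

For three players rated $s,t,0$, these three equations have a non-zero solution by step 1. Eliminating the unknowns yields
\[
\frac{L(0,s)}{L(s,0)}\,L(s,t)=\frac{L(0,t)}{L(t,0)}\,L(t,s).
\]
This common value has constant sign on $I\times I$. Its absolute value is the required $K(s,t)$.
\end{proof}

Step 2 is a special case of the unique representability of graphic matroids \cite{BL}. Note that $D_x$ maps the matrices supported on a spanning tree, for instance a star of $S$, bijectively onto the vectors with sum zero. The inverse depends continuously on $x$.

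\begin{Prp}[One period]\label{one}
There is a continuous, strictly increasing function $\psi:I_1\to\RR$ with $\psi(0)=0$ such that, for all $x\in I_1^N$,
\[
H(x)=\ker D_x\qquad\text{and}\qquad\Gamma(x)=\{r\in\cA(N)\mid D_xr=\psi(x)\}.
\]
Here $\psi$ is applied componentwise.
\end{Prp}

\begin{proof}
Let $r\in\Gamma(x)$ and $x_i=x_{i'}=s$ with $i\neq i'$. Exchanging $i$ and $i'$ gives another element $\tilde r\in\Gamma(x)$. With $z:=(D_xr)_{i'}-(D_xr)_i$, we have
\[
D_x(\tilde r-r)=z(\one_i-\one_{i'})=D_x\left(\frac{z}{K(s,s)}\,e_{ii'}\right).
\]
Hence $z\,e_{ii'}/K(s,s)\in H(x)$. Unless $z=0$, this says that increasing a single entry has no effect, contrary to (A3). Applying this to direct sums, we see that $(D_xr)_i$ depends only on $x_i$, across all histories with one period. We call it $\psi(x_i)$. Then $\psi(0)=0$, and dials show that $\psi$ is continuous.

If $\Gamma(x)\neq\emptyset$, it follows that $H(x)\subseteq\ker D_x=V(x)\subseteq H(x)$. By restriction, $H(x)=\ker D_x$ for all $x\in I_1^N$.

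Conversely, let $x\in I_1^N$ and $D_xr=\psi(x)$. Extend $x$ to a vector $x\oplus y$ with $\Gamma(x\oplus y)\neq\emptyset$. Both $\psi(x)$ and $\psi(x\oplus y)$ have sum zero, so $\psi(y)=D_yr'$ for some $r'$. As $\Gamma(x\oplus y)$ is a full coset of the kernel, it contains $r\oplus r'$. Now (A1) gives $r\in\Gamma(x)$.

Finally, let $\psi(s)=\psi(s')$. Choose $x$ with $x_i=s$ and an element $r\in\Gamma(x)$ supported on a star with centre $l\neq i$. Replace $x_i$ by $s'$ and multiply the residual on the pair $\{i,l\}$ by $K(s,x_l)/K(s',x_l)$. This gives $x'$ and $r'\in\Gamma(x')$. The results $\pts_x(r)$ and $\pts_{x'}(r')$ differ in at most one entry, which involves $l$, and they give $l$ the same rating. By (A3) they coincide, so $s=s'$. Thus $\psi$ is strictly monotone. It is increasing, since after a single win between two newcomers both the winner's rating and its value under $\psi$ are positive.
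\end{proof}

\section{Order independence}\label{SctOrder}

We prove $R(h,p)=R(\bar h+p)$ by induction on the number $m$ of periods. Fix $m\geq2$. All pasts in this section have $m-1$ periods, and we assume $R(h)=R(\bar h)$ for all of them, on every set of players. The plan is to measure the worth of an old result by the present results needed to offset it.

\begin{Not}[Required surplus]
For $x\in I_1^N$, let $\Omega(x)$ be the set of pasts $h$ with $\Gamma_h(x)\neq\emptyset$. By proposition \ref{one}, there is a unique vector $F(h,x)$, of sum zero, with
\[
\Gamma_h(x)=\{r\mid D_xr=F(h,x)\}\qquad\text{for }h\in\Omega(x).
\]
Let $G$ be the set of all triples $(h,x,F(h,x))$. Choosing $r$ on a fixed star shows that $G$ is closed under limits for which $x$ stays in $I_1^N$.

We call $x\in I_1^N$ \emph{balanced} if $\sum_i\psi(x_i)=0$. By (A1) and proposition \ref{one}, this is equivalent to $0\in\Omega(x)$, and then $F(0,x)=\psi(x)$.
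\end{Not}

\begin{Lem}[Transport]\label{transport}
Let $(h,x,f)\in G$ and $\varepsilon>0$. If $(h',x',f')\in G$ is close enough to $(h,x,f)$ and the past $h''$ is close enough to $h$, then $h''\in\Omega(x')$ and $\norm{F(h'',x')-f}<\varepsilon$. In particular, $\Omega(x)$ is open in the space of pasts, and $F(.,x)$ is continuous on it.
\end{Lem}

\begin{proof}
Consider sequences $(h'_\nu,x^\nu,f^\nu)\to(h,x,f)$ in $G$ and $h''_\nu\to h$. We must show that $h''_\nu\in\Omega(x^\nu)$ eventually and that $F(h''_\nu,x^\nu)\to f$. Changing one entry at a time, we may assume that $h'_\nu$ and $h''_\nu$ differ in one fixed entry.

Apply lemma \ref{clamp} to the segment from $h'_\nu$ to $h''_\nu$, with $C=N$, a fixed centre and a fixed small $\delta$. We obtain a past $h_\nu$ on the segment and a matrix $w^\nu$ on the star with $\norm{w^\nu}\leq\delta$ and
\[
(h_\nu,\,x^\nu,\,f^\nu+D_{x^\nu}w^\nu)\in G.
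\]
Any limit point $w$ of the $w^\nu$ satisfies $(h,x,f+D_xw)\in G$. So $D_xw=0$ and $w=0$. Hence $w^\nu\to0$, and the last assertion of lemma \ref{clamp} gives $h_\nu=h''_\nu$ for large $\nu$.
\end{proof}

\begin{Lem}[Locality]\label{locality}
Let $x$ be balanced, and let $\Omega_0(x)$ be the connected component of $0$ in $\Omega(x)$. For each player $v$, the number $F(h,x)_v$ is constant along every path in $\Omega_0(x)$ that leaves the results of $v$ unchanged.
\end{Lem}

\begin{proof}
Step 1: Call $h\in\Omega(x)$ \emph{good} if $x'$ is balanced for all $(h',x',f')\in G$ near $(h,x,F(h,x))$. We show that all of $\Omega_0(x)$ is good.

The past $0$ is good, by lemma \ref{transport} with $h''=0$. The good pasts form an open set, since $F(.,x)$ is continuous. Let $h\in\Omega(x)$ be a limit of good pasts, and let $(h_\nu,x^\nu,f^\nu)\to(h,x,F(h,x))$ in $G$. By lemma \ref{transport}, there is a fixed good past $h''$ such that, for large $\nu$, we have $h''\in\Omega(x^\nu)$ and $F(h'',x^\nu)$ is bounded. As $G$ is closed, $F(h'',x^\nu)\to F(h'',x)$. So $x^\nu$ is eventually balanced, and $h$ is good. Thus the good pasts are open and closed in $\Omega(x)$.

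Step 2: Let $h\in\Omega_0(x)$ and $R(h,p)=x$. Change one $(i,j)$-entry of $h$ slightly, where $v\notin\{i,j\}$, and apply lemma \ref{clamp} with $C=N\setminus\{v\}$. If $\delta$ and the change are small, the resulting vector $x'$ is balanced by step 1. It agrees with $x$ outside $v$, and $\psi$ is injective, so $x'=x$. Therefore
\[
F(h_\tau,x)=F(h,x)+D_xw.
\]
Keep $\delta$ fixed. By continuity of $F(.,x)$, we have $\norm{w}<\delta$ if the change is small enough, and then $\tau=1$. The star avoids $v$, so $(D_xw)_v=0$.

Hence $F(.,x)_v$ is locally constant in every coordinate direction that does not involve $v$. Since $\Omega_0(x)$ is open, the assertion follows.
\end{proof}

Let $x$ be balanced. For $h\in\Omega(x)$, put $\Phi(h,x):=\psi(x)-F(h,x)$; this vector has sum zero and vanishes for $h=0$. For a pair $e=\{i,j\}$, let $h_e$ be the past consisting of the results of $h$ between $i$ and $j$. We call $h_e$ \emph{admissible} if $\tau h_e\in\Omega(x)$ for all $\tau\in[0,1]$.

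\begin{Lem}[Additivity]\label{add}
Let $x$ be balanced, and let all $h_e$ be admissible. Then $h\in\Omega(x)$ and $\Phi(h,x)=\sum_e\Phi(h_e,x)$. For $e=\{i,j\}$, the vector $\Phi(h_e,x)$ is a multiple of $\one_i-\one_j$.
\end{Lem}

\begin{proof}
For $\tau\in[0,1]$, let $B_\tau:=\{\sum_e\tau_eh_e\mid0\leq\tau_e\leq\tau\}$. Suppose that $B_\tau\subseteq\Omega(x)$, and hence $B_\tau\subseteq\Omega_0(x)$. By lemma \ref{locality}, changing $\tau_e$ for $e=\{i,j\}$ changes $\Phi$ by a vector $c(\one_i-\one_j)$. Any other pair $e'$ misses $i$ or $j$. Reading off $c$ at that player shows that it does not depend on $\tau_{e'}$. Thus
\begin{equation}\label{sum}
\Phi\Bigl(\sum_e\tau_eh_e,x\Bigr)=\sum_e\Phi(\tau_eh_e,x)\qquad\text{on }B_\tau.
\end{equation}
The set of $\tau$ with $B_\tau\subseteq\Omega(x)$ contains $0$. It is open in $[0,1]$, as $B_\tau$ is compact and $\Omega(x)$ is open. It is closed, as $G$ is closed and the right-hand side of (\ref{sum}) is continuous for all $\tau_e\in[0,1]$. So it contains $1$.
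\end{proof}

\begin{Lem}[Old results count as new ones]\label{value}
Let $x$ be balanced, and let $h$ be a past with results on a single pair $\{i,j\}$. Then $h$ is admissible, and $\Phi(h,x)=D_x\res_x(\bar h)$.
\end{Lem}

\begin{proof}
Assume first that $h$ is admissible. We must show $\Phi(h,x)_i=z$, where $z:=K(x_i,x_j)\res_x(\bar h)_{ij}$. We do so by making $\{i,j\}$ the only link between two groups in a larger past. By (A1), adjoining a balanced family of players without past results preserves admissibility, and it preserves the values of $\Phi$ at the old players.

Choose an integer $a$ so large that $c:=(z-\psi(x_i))/a$ and $-c$ lie in $\psi(I_1)$. Adjoin $a$ players rated $\psi^{-1}(c)$, $a$ players rated $\psi^{-1}(-c)$, and $2M$ `helpers' rated $0$. The extended vector $\tilde x$ is balanced. The first group consists of $i$, the first $a$ new players and $M$ helpers. The second group consists of everybody else. The vector
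\[
b:=\psi(\tilde x)-z(\one_i-\one_j)
\]
vanishes at the helpers and has sum zero on each group.

Extend $h$ to a past $\tilde h$ as follows. For every non-helper $v$ and every helper $u$ in the same group, add to the first period the result
\[
\pts_{\tilde x}\left(\frac{b_v}{M\,K(\tilde x_v,0)}\,e_{vu}\right).
\]
For large $M$, each of these new pair pasts is admissible. Indeed, in the presence of only one helper, $\Omega$ contains a neighbourhood of $0$, and adjoining further helpers preserves admissibility.

By construction, the sum of the periods of $\tilde h$ satisfies (\ref{rep}) at $\tilde x$. So (A1), the induction hypothesis and proposition \ref{one} give $R(\tilde h,0)=R(\tilde h)=\tilde x$. This means $F(\tilde h,\tilde x)=0$, that is, $\Phi(\tilde h,\tilde x)=\psi(\tilde x)$. Sum this identity over the first group. On the left, lemma \ref{add} shows that only the pair $\{i,j\}$ contributes. We obtain
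\[
\Phi(h,x)_i=\psi(x_i)+ac=z.
\]

For arbitrary $h$ on this pair, the set of $\tau\in[0,1]$ for which $\tau h$ is admissible contains $0$ and is open. It is closed by the formula just proved and the closedness of $G$. Hence $h$ is admissible.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Given $(h,p)$, the vector $x:=R(\bar h+p)$ is balanced. By lemmas \ref{add} and \ref{value} and proposition \ref{one}, we have $h\in\Omega(x)$ and
\[
F(h,x)=\psi(x)-D_x\res_x(\bar h)=D_x\res_x(p).
\]
So $R(h,p)=x$, which completes the induction. In particular, $I=I_1$. By lemma \ref{resid} and proposition \ref{one}, a vector $x\in I^N$ solves (\ref{rep}) if and only if $x=R(p)$.

For any pair $(\psi',K')$ with this property, $H(x)$ is the kernel of the corresponding linear map. On three players rated $s,t,u$, this kernel determines $K'(s,t)/K'(s,u)$. So $K'/K$ does not depend on its second argument, and by symmetry it is constant. By (\ref{rep}), $\psi'$ is the same multiple of $\psi$.
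\end{proof}

\section{Classification}

On the scale $\psi$, a point won by a player rated $s$ against a player rated $t$ transfers the \emph{reward}
\[
g(s,t):=K(s,t)\,\pi(t,s).
\]
We call the reward \emph{monotone} if it is non-increasing in $s$ and non-decreasing in $t$. A system is \emph{zero-sum} if its ratings always sum to zero. The following converse of theorem \ref{main} extends theorem 3.3, lemma 3.8 and proposition 4.3 of \cite{Lan}, from which we take the use of the $\ell_1$-norm.

\begin{Prp}[Existence]\label{exist}
Let $\pi:\RR^2\to(0,1)$ be continuous and strictly increasing in its first argument, with $\pi(s,t)+\pi(t,s)=1$. Let $K:\RR^2\to\RR_{>0}$ be continuous and symmetric, with monotone reward. Then (\ref{rep}) with $\psi(s)=s$ has a unique solution for every $p$. The resulting system is zero-sum and satisfies (A1)--(A5).
\end{Prp}

\begin{proof}
The equations read $T_p(x)=0$, where
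\[
T_p(x)_i:=x_i-\sum_jf_{ij}(x),\qquad f_{ij}(x):=p_{ij}\,g(x_i,x_j)-p_{ji}\,g(x_j,x_i).
\]
The matrix $f$ is antisymmetric, and $f_{ij}$ is non-increasing in $x_i$ and non-decreasing in $x_j$. For $S=\{v\mid x'_v>x_v\}$, the terms inside $S$ cancel, and we get
\begin{equation}\label{accr}
\sum_{v\in S}\bigl(T_p(x')-T_p(x)\bigr)_v\geq\sum_{v\in S}(x'_v-x_v).
\end{equation}
Adding the same inequality with $x$ and $x'$ exchanged gives $\norm{T_p(x')-T_p(x)}\geq\norm{x'-x}$. So $T_p$ is injective with closed image. By invariance of domain, it is a bijection of $\RR^N$. The same estimate gives (A2), and antisymmetry gives the zero sum. Axioms (A1), (A4) and (A5) follow from uniqueness, because $f$ is linear in $p$.

Let $x$ be the solution for $p$, and let $x'$ be the solution after $p_{ij}$ has been increased. Then $T_p(x')-T_p(x)=c(\one_i-\one_j)$ with $c>0$. So $x'\neq x$, and $S$ is non-empty because both vectors have sum zero. Now (\ref{accr}) forces $i\in S$. In the same way, $x'_j<x_j$. This is (A3).
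\end{proof}

\begin{Lem}[Linear scale]\label{linear}
If a zero-sum system satisfies (A1)--(A5), then $\psi$ is linear.
\end{Lem}

\begin{proof}
Every balanced vector is attained. So $\chi:=\psi^{-1}$ maps finite families with sum zero to families with sum zero. Near $0$, it is therefore odd and additive, and by continuity it is linear there. For any $z\in\psi(I)$ and large $n$, we have $\chi(z)=-n\chi(-z/n)$.
\end{proof}

\begin{Thm}[Classification in Elo's setting]\label{class}
Let $\pi$ be as in proposition \ref{exist} and depend only on $s-t$. A zero-sum rating system with $I=\RR$ satisfies (A1)--(A5) with this $\pi$ if and only if it is given by (\ref{rep}), with $p$ the sum of all results, $\psi(s)=s$, and a continuous, positive, symmetric $K$ with monotone reward.
\end{Thm}

\begin{proof}
By theorem \ref{main}, lemma \ref{linear} and proposition \ref{exist}, we only have to show that the axioms make $g$ monotone. Suppose they do not. By continuity, there are $s,t$ and $\alpha,\beta>0$ with $g(s+\alpha,t-\beta)>g(s,t)$ and $(a+1)\alpha=(b+1)\beta$ for some positive integers $a,b$. Choose $z>0$ so large that $z':=z+(a+1)\alpha$ satisfies
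\begin{equation}\label{fewer}
\frac{z'}{g(s',t')}<\frac{z}{g(s,t)}\qquad\text{for all }(s',t')\text{ near }(s+\alpha,t-\beta).
\end{equation}

Consider the tree in which $i$ and $j$ are joined, $i$ has $a$ further neighbours, and $j$ has $b$ further neighbours. Let $x$ give $i$ and $j$ the ratings $s$ and $t$, and give their further neighbours the ratings $u:=(z-s)/a$ and $v:=(-z-t)/b$, respectively. Define $x'$, $u'$, $v'$ in the same way from $s',t',z'$. Both vectors have sum zero, so there are unique elements of $\Gamma(x)$ and $\Gamma(x')$ supported on the tree.

We arrange that, away from $\{i,j\}$, both come from the same results. A further neighbour of $i$ needs the residuals $\rho:=u/K(u,s)$ and $\rho':=u'/K(u',s')$. A score of $y$ out of $M$ points produces both if
\[
y=\rho+M\pi(u,s)=\rho'+M\pi(u',s').
\]
At $s'=s+\alpha$ we have $u'=u+\alpha$, so the two expectations agree. If also $\rho=\rho'$, any large $M$ will do. Otherwise, since $u'-s'$ is strictly decreasing in $s'$, we can move $s'$ slightly so that $\pi(u,s)-\pi(u',s')$ is small and has the sign of $\rho'-\rho$. The solution $M$ is then large and positive. In both cases $0\leq y\leq M$. The neighbours of $j$ are treated in the same way by moving $t'$.

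We obtain two results with ratings $x$ and $x'$ that differ only in the entry $p_{ij}$, which equals $z/g(s,t)$ and $z'/g(s',t')$, respectively. By (\ref{fewer}), the second entry is smaller, although $s'>s$. This contradicts (A3).
\end{proof}

A \emph{round robin} is a single period in which $p_{ij}+p_{ji}$ is the same for all pairs. A system \emph{respects ties} if, in every round robin, players with the same total score get the same rating.

\begin{Kor}[Characterisation of the self-justifying Elo]\label{char}
If a system satisfies (A1)--(A5) and respects ties, then $K$ is constant. The zero-sum systems that respect ties and satisfy (A1)--(A5) with $\pi(s,t)=1/(1+\exp(t-s))$ are exactly the systems
\[
R(p^1,\dots,p^m)=elo_k(p^1+\dots+p^m),\qquad k>0.
\]
\end{Kor}

\begin{proof}
Let $s,t,u\in I$, and take an attained vector $x$ in which four players $i,i',j,l$ are rated $s,s,t,u$. Since $\Gamma(x)$ is an affine space, it has an element $r$ that is invariant under the exchange of $i$ and $i'$. For large $M$, the entries $p_{vw}:=M\pi(x_v,x_w)+r_{vw}$, $v\neq w$, are positive and form a round robin with rating $x$.

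Add $\varepsilon(e_{ij}-e_{i'j}-e_{il}+e_{i'l})$ to $p$. This is again a round robin in which $i$ and $i'$ are tied, so its rating $y$ has $y_i=y_{i'}$. Subtracting their equations (\ref{rep}) gives
\[
2\varepsilon\bigl(K(y_i,y_j)-K(y_i,y_l)\bigr)=0.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $K(s,t)=K(s,u)$. By symmetry, $K$ is constant. With lemma \ref{linear} and the logistic curve, (\ref{rep}) becomes (\ref{sj}).

Conversely, $elo_k$ satisfies the axioms by proposition \ref{exist}. In a round robin with $M$ points per pair, the score of $i$ equals
\[
\frac{x_i}{k}+M\sum_{v\in N}\pi(x_i,x_v)-\frac M2.
\]
For a fixed tournament, this is one and the same strictly increasing function of $x_i$ for all players. So ties are respected.
\end{proof}

\begin{Rem}[Penalised likelihood]
Drop the zero sum in corollary \ref{char}, but keep the axioms, the ties and the logistic curve. Then (\ref{rep}) says that $x$ maximises the Bradley--Terry log-likelihood minus $\sum_i\Psi(x_i)$ over $I^N$, where $\Psi'=\psi/K$. So the system is a penalised likelihood estimator with a strictly convex, separable penalty, although no likelihood occurs in the axioms.
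\end{Rem}

\begin{Kor}[Memory]\label{memory}
Let $R$ satisfy (A1)--(A5), and let $|N|=n\geq2$. Let $\sigma:\PP(N)\to\RR^d$ be continuous, and suppose that $\sigma(p)=\sigma(p')$ implies $R(p,q)=R(p',q)$ for every next period $q$, newcomers being allowed. Then $d\geq n(n-1)/2$.
\end{Kor}

\begin{proof}
Let $p,p'$ be symmetric with $\sigma(p)=\sigma(p')$. Give one player $i\in N$ a rating $s\in I\setminus\{0\}$ and the others the rating $0$, and extend this to an attained vector $x$. As $\res_x$ is onto, there is a result $q$ with $R(p,q)=x$. Then also $R(p',q)=x$. Subtracting the two equations (\ref{rep}) of a player $j\in N\setminus\{i\}$ gives
\[
K(0,s)\,(p_{ji}-p'_{ji})\,(1-2\pi(0,s))=0.
\]
Hence $p=p'$. So $\sigma$ is injective on the symmetric results, and invariance of domain gives the bound.
\end{proof}

\begin{Exa}[Role of the axioms]
Let $\pi$ be logistic.
\begin{enumerate}[(i)]
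\item Define ratings period by period through $x^0=0$ and $x^l_i=x^{l-1}_i+k\sum_j\res_{x^l}(p^l)_{ij}$. The proof of proposition \ref{exist} shows that this implicit Elo update is well-defined and satisfies all axioms, except that it gives (A3) only for the last period. A win followed by a loss against the same opponent leaves a negative rating, so the order matters. Thus order independence is not hidden in (A4) and (A5); it needs monotonicity in past results.
\item The equations $x_i=\sum_j(\res_x(p)_{ij})^3$, with $p$ the sum of all results, define a system satisfying (A1)--(A4), by the same proof. Here $\Gamma(1,-1,0)$ is not an affine space. So (A5) cannot be omitted.
\item The point count $x_i=\sum_j(2p_{ij}-p_{ji})$ satisfies all axioms but (A4), since every non-zero result changes it. It is not of the form (\ref{rep}).
\end{enumerate}
\end{Exa}

\begin{Exa}[Two-player updates]\label{local}
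Giving up (A4) and (A5) does not rescue updates of the classical type. Suppose that ratings start at $0$, and that a period with a single match changes only the ratings of its two players and preserves their sum. The amount may depend on the entire history. Suppose also that, after any past, repeated draws between two players make their rating difference tend to $0$. The classical Elo with $k<4$ and one point per draw is an example.

Then (A3) fails. Indeed, if it held, a win of $i$ against $j$ would give three players $i,j,l$ the ratings $(a,-a,0)$ with $a>0$. Many draws between $i$ and $l$ lead close to $(a/2,-a,a/2)$. Many further draws between $i$ and $j$ bring $i$ close to $-a/4$. Without the initial win, the same draws leave $i$ close to $0$.
\end{Exa}

\end{document}
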